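# Best case running time of a semidefinite branch-and-bound algorithm that branches on edges

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Jarre (2018) rewrote Chvátal's hard knapsack problems as max-cut problems and showed that the semidefinite bound does not rescue an algorithm that fixes one variable at a time. Max-cut codes, however, branch on edges: they force two variables to be equal or opposite. In this note the best case size of such a search tree is shown to be $2^{n-\Theta(\log^2 n)}$. The upper bound holds for every partition problem with $n$ weights. The lower bound holds with high probability for uniform random weights in $\{1,\dots,M\}$, $M\ge 3^n$, for all edge branching rules and any fixed level of the Lasserre hierarchy. The proof also shows that Kuperberg's dihedral sieve is optimal, up to the constant in the exponent, among sieves that combine states in pairs to reach a prescribed label.

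**Key words:** Semidefinite relaxation, branch-and-bound algorithm, differencing, Kuperberg's sieve.

## 1 Introduction

Chvátal [1] proved that knapsack problems with random weights up to $10^{n/2}$ force branch-and-bound algorithms with linear bounds to take exponential time. Jarre [2] extended this to the relaxation of Goemans and Williamson [3] by passing to a max-cut problem, but he retained the branching on single variables. Semidefinite max-cut codes such as [4] instead choose two vertices and place them on the same side or on opposite sides. This note asks how much the best possible choice of these pairs can save. The answer is a factor $2^{\Theta(\log^2 n)}$ over complete enumeration, with or without triangle inequalities.

On Jarre's problems, branching on an edge replaces two weights by their sum or their difference. This is the differencing operation of Karmarkar and Karp [5], which Korf [6] turned into a complete search that always picks the two largest weights (see also [7]). The known tree size bounds for richer disjunctions in [8, 9] concern other, specially structured instances.

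The main difficulty is that a best case rule may use unlimited computation. It is overcome by a theorem on differencing with random signs, a process that also underlies Kuperberg's quantum algorithm [10]. Moore, Russell and Śniady [11] proved a lower bound for adaptive sieves of this kind for graph isomorphism. For the dihedral group, no bound matching [10] seems to have been known.

## 2 Branching on edges

### 2.1 The framework

The problem under consideration is

$$\min\ (a^Tz)^2\ \mid\ z\in\{\pm1\}^n. \tag{1}$$

Chvátal's knapsack problems take this form once an entry from $\{0,1\}$ is appended to $a$, see [2].

A subproblem has the same form and is given by a *list* $b\in\mathbb R^k$ with variables $w\in\{\pm1\}^k$. It represents $2^k$ of the vectors $z$. Branching on $i\ne j$ imposes $w_j=sw_i$ for $s=\pm1$, so that $b_i,b_j$ are replaced by the single entry $b_i+sb_j$.

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ on $\{\pm1\}^k$. The Lasserre bound [12] of level $d$ is

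$$\omega_d(b):=\min\{\tilde E((b^Tw)^2)\mid \tilde E:\mathcal P_{2d}\to\mathbb R\text{ linear},\ \tilde E(1)=1,\ \tilde E(p^2)\ge0\ \text{ for all }p\in\mathcal P_d\}.$$

Level 1 is the bound used in [2], and level 2 implies the triangle inequalities. Substituting $w_j=sw_i$ shows that branching never decreases $\omega_d$.

A list is called *solved* if one $|b_i|$ is at least the sum of the others. Its optimal signs are then evident, and the triangle inequality for Gram vectors shows that they attain $\omega_1(b)$, and hence $\omega_d(b)$. For all other lists $\omega_1(b)=0$ [2, Lemma 3.1].

**Algorithm 1 (Branch-and-bound on edges)**

1. Set $\mathcal O:=\{a\}$ and $\omega_{best}:=\infty$.
2. Remove a list $b$ from $\mathcal O$.
3. Lower $\omega_{best}$ using any feasible points of (1), including the evident one if $b$ is solved. If $\omega_d(b)\ge\omega_{best}$, call $b$ a *leaf* and go to Step 5.
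4. Choose $i\neq j$ and add the two resulting lists to $\mathcal O$.
5. Stop if $\mathcal O$ is empty. Otherwise return to Step 2.

### 2.2 The running time

Logarithms are natural unless a base is shown, and $n$ is assumed to be sufficiently large.

**Theorem 2.1** *For each fixed $d\ge1$ there are constants $c,C>0$ with the following properties.*

*a) There is a rule for Step 4, using polynomially many arithmetic operations, that generates at most $2^{n-c\log^2n}$ leaves for every $a\in\mathbb R^n$.*

*b) Let $M\ge3^n$ and let $a$ be uniform on $\{1,\dots,M\}^n$. With probability $1-O(1/n)$, every run of Algorithm 1 generates at least $2^{n-C\log^2n}$ leaves. The same holds when an entry from $\{0,1\}$, possibly depending on $a$, is appended.*

## 3 A branching rule for all instances

Signs of entries are immaterial here, so branching replaces $x,y\ge0$ by $x+y$ or $|x-y|$. A *chain* is a sequence of entries $c_1,\dots,c_j$ with $c_i\ge2c_{i+1}$.

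**Lemma 3.1** *A list of length $k$ that contains a chain of length $j$ can be finished with at most $(j+1)2^{k-j}$ leaves.*

**Proof.** If $k=j$, the list is solved. Otherwise merge the entries outside the chain into one entry $x$, which gives $2^{k-j-1}$ lists. In each of them branch on $x$ and $c_1$. The child containing $x+c_1$ is solved. The other child has the same form with a shorter chain, so $j+1$ leaves suffice. □

Suppose that a first phase of branching builds a chain, and that Lemma 3.1 is then applied. A random path reaches a given list of length $k$ with probability $2^{k-n}$. Hence there are at most

$$(n+1)\,2^n\,\mathbb E\,2^{-j} \tag{2}$$

leaves, where $j$ is the length of the chain built along a random path.

The first phase adapts the repeated pairing of [5]. It has $r:=\lfloor\frac18\log_2n\rfloor$ rounds, each of which works on a *pool* of $m\ge\sqrt n$ entries. The first pool is the whole list. Put $q:=\lfloor\frac13\log_2n\rfloor$ and $p:=\lfloor m/4\rfloor$.

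Sort the pool and divide it into pairs of neighbours. Branch on the $p$ pairs with the smallest gaps, and let $g$ be the largest of these gaps. The differences that occur form the next pool, which lies in $[0,g]$.

The smaller members $x_1\le\dots\le x_p$ of $p$ other pairs satisfy $x_{i+1}-x_i\ge g$. Mark the pair $x_1,x_p$, split the remaining indices into two consecutive halves, and repeat with the half whose values span the shorter interval. The number of indices plus 3 is at most halved each time. Thus $q$ pairs can be marked, each from a range of at least three indices. Their gaps are at least $2g$, and each is at most half of the preceding one. Branch on all marked pairs.

All gaps in later rounds are at most $g$. Therefore the differences obtained from marked pairs, over all rounds, form a chain. Each marked pair contributes to it with probability $\frac12$, independently.

The phase is ended early if the next pool has fewer than $m/16$ entries. By Hoeffding's inequality this has probability at most $e^{-m/40}$ in each round. Otherwise all pools have at least $n/16^r\ge\sqrt n$ entries. It follows that

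$$\mathbb E\,2^{-j}\le(3/4)^{rq}+re^{-\sqrt n/40},$$

and (2) proves Theorem 2.1 a).

## 4 Differencing with random signs

Let $S$ be a set of $M$ integers, let $a$ be uniform on $S^n$, and let $s_1,\dots,s_n$ be independent fair signs. A *sieve* starts from the list $a$. In step $t$ it either stops, or it chooses two entries $x,y$ and replaces them by $x+s_ty$. Its choice may be any function of $a,s_1,\dots,s_{t-1}$.

**Theorem 4.1** *There is an absolute constant $C_0$ such that the following holds. Let $A\subset\mathbb Z$ satisfy $1\le|A|\le Me^{-C_0\log^2n}$, and let $J$ be the number of entries in $A$ when a sieve stops. If an event $\mathcal G$ determined by $a$ and the signs has probability at least $e^{-\Lambda}$, then*

$$\mathbb E(J\mid\mathcal G)\le C_0(\Lambda+1/n).$$

The proof views the list through a random hash function at several resolutions. A step can lower the entropy of the hashed list only by $O(\log n)$, and essentially only if the chosen pair looks non-uniform. At the next finer resolution such a pair raises the entropy by much more, because the unused combination $x-s_ty$ is thrown away. So the number of such steps halves from each resolution to the next coarser one.

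### 4.1 Hashing the list

Two modifications are made, and neither decreases $J$. After each step the vacated place is refilled with a fresh uniform element $F\in S$. Also, two spare uniform entries are appended, on which the sieve performs its remaining steps once it has stopped. After renaming $n+2$ as $n$, the list always has length $n$ and there is a fixed number $T\le n$ of steps.

Put $\gamma:=n^{-2}$. From now on all probabilities are conditional on $\mathcal G$.

Call step $t$ *skew* if the probability of $s_t=1$, given the past, lies outside $[\frac14,\frac34]$. Let $\beta_t$ be the probability that step $t$ is skew. Conditioning on $\mathcal G$ creates relative entropy at most $\Lambda$, and a skew sign has relative entropy at least $\frac18$ from a fair one. The chain rule gives

$$\textstyle\sum_t\beta_t\le8\Lambda. \tag{3}$$

Let $\mathbb T:=(\mathbb R/\mathbb Z)^2$. The *seed* $(\theta,\zeta)$ is uniform on $\mathbb T^2$ and independent of everything else. At an integer resolution $B$, the *cell* of $y\in\mathbb T$ is $[y]:=\lfloor B(y+\zeta)\rfloor\in(\mathbb Z/B)^2$. An integer $x$ is hashed to $h(x):=[x\theta]$. For $x\ne x'$, the cells $h(x)$ and $h(x')$ are independent and uniform.

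All entropies are conditional on the seed. For a random cell $V$ put $\operatorname{def}(V\mid W):=2\log B-H(V\mid W)$. Let $Y_t$ be the hashed list after $t$ steps, in uniformly random order, and put

$$D_B(t):=2n\log B-H(Y_t)\ge0.$$

The binary entropy satisfies $H_2(p)\le2p\log n+\gamma$. This gives two standard estimates.

**(E1)** Suppose two joint laws of the seed, $V$ and $W$ have total variation distance at most $\varepsilon$. Suppose that under each law $V$ takes at most $n^3$ values given the seed and $W$. Then the two values of $H(V\mid W)$ differ by at most $5\varepsilon\log n+\gamma$.

Indeed, as in [13], let $\varepsilon$ be the exact distance and write both laws as mixtures with a common part of weight $1-\varepsilon$. If this part has conditional entropy $H_0$, both values lie between $(1-\varepsilon)H_0$ and $(1-\varepsilon)H_0+\varepsilon\log n^3+H_2(\varepsilon)$.

**(E2)** Suppose an event determined by the seed, $V$ and $W$ has probability $p$, but probability at most $\rho$ when $V$ is replaced by an independent uniform cell. Then data processing gives

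$$\operatorname{def}(V\mid W)\ge p\log(1/\rho)-H_2(p)\ge p(\log(1/\rho)-2\log n)-\gamma.$$

**Lemma 4.2** *If $B^2\le\gamma^2M$, then $\operatorname{def}(h(F))\le\gamma^2$ and $D_B(0)\le\Lambda+\gamma$. If $B^2\ge n^3|A|$, then $D_B(T)\ge\mathbb EJ\log n-1/n$.*

**Proof.** Let $\mu$ be the law of $h(F)$ given the seed. For fixed $x\in S$, pairwise independence gives $\mathbb E\,B^2\mu(h(x))\le1+B^2/M$. Hence $\mathbb E\log(B^2\mu(h(x)))\le\gamma^2$, which proves the first claim. The law of $Y_0$ given the seed is pointwise at most $e^\Lambda\mu^{\otimes n}$, so $D_B(0)\le\Lambda+n\gamma^2$.

For the last claim, first specify the positions of the entries in $A$. This takes entropy at most $2\mathbb EJ\log n+n\gamma$. Each of these entries then takes at most $\log|A|$, and every other entry at most $2\log B$. □

### 4.2 The effect of one step

Fix a step $t$ with sign $s$. Write the list before the step as $X=(U_1,U_2,R)$, where $U_1,U_2$ is the chosen pair and $R$ contains the other entries in uniformly random order. Put $V_\pm:=h(U_1\pm U_2)$ and

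$$\ell_B(t):=\operatorname{def}(V_{-s}\mid V_s,h(R),s)\ge0.$$

For $y\in\mathbb T^n$ let $r(y):=([y_1],\dots,[y_n],[y_1+y_2],[y_1-y_2])$. Let $v_1,v_2$ be fresh independent uniform points of $\mathbb T$. Define $\varepsilon_B(t)$ as the total variation distance between

$$(\theta,\zeta,s,r(X\theta))\quad\text{and}\quad(\theta,\zeta,s,r(v_1,v_2,R\theta)). \tag{4}$$

**Lemma 4.3** *If $B^2\le\gamma^2M$, then*
$$D_B(t)-D_B(t-1)\le20(\varepsilon_B(t)+2\gamma)\log n-\ell_B(t).$$

**Proof.** Let $\pi$ be an independent uniform ordered pair of distinct positions. Form three lists $Y,Y^\circ,Y'$ by inserting into $h(R)$, at the positions $\pi$, the pairs

$$(h(U_1),h(U_2)),\qquad(V_s,V_{-s}),\qquad(V_s,h(F)),$$

respectively. Given the seed, $Y$ and $Y'$ have the laws of $Y_{t-1}$ and $Y_t$. With $\tau:=(\pi,s)$, the chain rule gives

$$H(Y)-H(Y')=\big(H(Y^\circ\mid\tau)-H(Y'\mid\tau)\big)+\Gamma, \tag{5}$$

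$$\Gamma:=H(Y\mid Y^\circ)-H(Y^\circ\mid Y)+H(\tau\mid Y')-H(\tau\mid Y^\circ).$$

The bracket in (5) equals $\operatorname{def}(h(F))-\ell_B(t)\le\gamma^2-\ell_B(t)$.

Now replace $U_1\theta,U_2\theta$ by $v_1,v_2$, and replace $h(F)$ by a uniform cell. By (4), Lemma 4.2 and Pinsker's inequality, this changes the joint law of the seed, $\tau$ and the three lists by at most $\varepsilon_B(t)+\gamma$. Since $(v_1+v_2,v_1-v_2)$ is uniform on $\mathbb T^2$, the three lists now have the same law given the seed and $\tau$. So (5) shows that $\Gamma=0$ after the replacement.

The variable $\tau$ has at most $2n^2$ values. Given the seed, the cells of $y_1,y_2$ leave only boundedly many possibilities for the cells of $y_1\pm y_2$, and conversely. Thus (E1) applies to all four terms of $\Gamma$. Before the replacement one therefore has $\Gamma\le20(\varepsilon_B(t)+\gamma)\log n+4\gamma$, and the lemma follows. □

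### 4.3 Passing to a finer resolution

Let $L:=n^{1300}$ and

$$g:=\begin{pmatrix}1&0\\c&1\end{pmatrix}\begin{pmatrix}1&c'\\0&1\end{pmatrix},$$

with $c,c'$ independent and uniform in $\{1,\dots,L\}$. This matrix has row sums at most $3L^2$. It acts on $\mathbb T$, and componentwise on $\mathbb T^k$. The next lemma is a variant of the expansion estimate of Gabber and Galil [14].

**Lemma 4.4** *If $f\in L^2(\mathbb T^k)$ has mean zero, then $\|\mathbb E_g\,f\circ g\|^2\le12\|f\|^2/L$.*

**Proof.** The Fourier coefficients of $f$ are indexed by nonzero pairs $(\xi_1,\xi_2)\in\mathbb Z^k\times\mathbb Z^k$. The operator in question is $P_2P_1$, where $P_1$ averages the shears $\xi_1\mapsto\xi_1+c\xi_2$ and $P_2$ averages the shears $\xi_2\mapsto\xi_2+c'\xi_1$.

Let $\Pi$ be the projection onto the frequencies with $\|\xi_1\|\le\|\xi_2\|$. A nonzero frequency is mapped into this region by at most three values of $c$. The Cauchy-Schwarz inequality therefore gives $\|\Pi P_1\|^2\le3/L$. In the same way $\|(I-\Pi)P_2^*\|^2\le3/L$. The claim follows from $P_2P_1=P_2\Pi P_1+P_2(I-\Pi)P_1$. □

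A finer hash allows one statistical test to be repeated with many related seeds, in the spirit of Goldreich and Levin [15].

**Lemma 4.5** *For every $B$, and $B':=L^3B$,*
$$\ell_{B'}(t)\ge40(\varepsilon_B(t)-\gamma-\beta_t)\log n-\gamma.$$

**Proof.** Choose a set $\mathcal W$ whose probabilities under the first and second law in (4) differ by $\varepsilon_B(t)$, the first being larger. For $\sigma=\pm1$ define, at resolution $B$,

$$f_\sigma(\theta,y):=\Pr_\zeta\big((\theta,\zeta,\sigma,r(y))\in\mathcal W\big)-\Pr_{\zeta,v_1,v_2}\big((\theta,\zeta,\sigma,r(v_1,v_2,y_3,\dots,y_n))\in\mathcal W\big).$$

Put $\alpha_\sigma(X):=\mathbb E_\theta f_\sigma(\theta,X\theta)\le1$. Then $\mathbb E\,\alpha_s(X)=\varepsilon_B(t)$. Hence the event $\mathcal E:=\{\max_\sigma\alpha_\sigma(X)\ge\gamma\}$, which depends only on $X$, has probability at least $\varepsilon_B(t)-\gamma$.

Let $\Phi_\sigma(\theta,y):=\mathbb E_gf_\sigma(g\theta,gy)$, and note that $g(x\theta)=x(g\theta)$ for integers $x$. Apply Lemma 4.4 on $\mathbb T$ for fixed $X$, and on $\mathbb T^3$ for fixed $R$. Chebyshev's inequality gives

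$$\Pr_\theta\big(|\Phi_\sigma(\theta,X\theta)-\alpha_\sigma(X)|\ge\gamma/4\big)\le192n^4/L, \tag{6}$$

$$\Pr_{\theta,v_1,v_2}\big(|\Phi_\sigma(\theta,v_1,v_2,R\theta)|\ge\gamma/4\big)\le192n^4/L. \tag{7}$$

Moving each coordinate of $y$ by at most $\delta$ changes $r(y)$ with probability at most $8nB\delta$ over $\zeta$. It therefore changes $\Phi_\sigma$ by at most $48nBL^2\delta$. For $\delta=1/B'$ this is less than $\gamma/4$.

In the rest of the proof, cells, $h$ and $V_\pm$ refer to resolution $B'$. Given the seed and $h(R)$, call a pair of cells $(u_1,u_2)$ *suspicious* if some $y$ with cells $(u_1,u_2,h(R))$ satisfies $\max_\sigma\Phi_\sigma(\theta,y)\ge\gamma/2$. By (7) and the preceding paragraph, for each fixed $R$ the expected fraction of suspicious pairs is at most $384n^4/L$.

Let $\mathcal L$ consist of all pairs $([y_1+y_2],[y_1-y_2])$ for which $([y_1],[y_2])$ is suspicious. A suspicious pair contributes at most $3^4$ elements. So the expected fraction of pairs in $\mathcal L$ is at most $\rho^2$, where $\rho:=L^{-1/4}$. On the other hand, (6) shows for each $X$ in $\mathcal E$ that $(V_+,V_-)\in\mathcal L$ with probability at least $\frac12$ over the seed.

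Call a cell $u$ *heavy* if $(u,u')\in\mathcal L$ for more than a fraction $\rho$ of all cells $u'$. For each fixed $R$, the expected fraction of heavy cells is at most $\rho$. Let $\mathcal K$ be the event that either

- $s=-1$ and $V_+$ is heavy, or
- $s=1$, $V_+$ is not heavy, and $(V_+,V_-)\in\mathcal L$.

If $V_{-s}$ is replaced by an independent uniform cell, then $\mathcal K$ has probability at most $\rho$.

Whenever $(V_+,V_-)\in\mathcal L$, one value of $s$ makes $\mathcal K$ occur, and this value is determined by $X$ and the seed. Unless the step is skew, it has probability at least $\frac14$ given the past and the seed. Therefore

$$\Pr(\mathcal K)\ge\tfrac18(\varepsilon_B(t)-\gamma-\beta_t).$$

Since $\log(1/\rho)=325\log n$, the lemma follows from (E2). □

**Proof of Theorem 4.1.** Put $B_0:=\lceil(n^3|A|)^{1/2}\rceil$ and $B_k:=L^{3k}B_0$ for $k\le K:=\lceil2\log_2n\rceil$. If $C_0$ is large enough, then $B_K^2\le\gamma^2M$. Let $N_k:=\sum_t\varepsilon_{B_k}(t)$. Summing Lemma 4.3 over $t$ and using Lemma 4.2 gives

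$$D_{B_k}(T)+\sum_t\ell_{B_k}(t)\le\Lambda+\gamma+20(N_k+2/n)\log n. \tag{8}$$

For $k\ge1$, Lemma 4.5 and (3) bound the left side from below by $40(N_{k-1}-1/n-8\Lambda)\log n-1/n$. Consequently

$$N_{k-1}\le\tfrac12N_k+9\Lambda+3/n.$$

As $N_K\le n$, it follows that $N_0\le18\Lambda+7/n$. Inequality (8) for $k=0$ and Lemma 4.2 now give $\mathbb EJ\le400(\Lambda+1/n)$. □

### 4.4 Kuperberg's sieve

In [10], each quantum state carries a known uniform label in $\mathbb Z/N$. Two states with labels $x,y$ can be combined into one with label $x\pm y$, where the sign is a fair coin. Starting from $2^{O(\sqrt{\log N})}$ states, Kuperberg reaches a label such as $N/2$ or $1$.

**Corollary 4.6** *There is $c>0$ such that the following holds for large $N$. Any rule that combines at most $n:=\lfloor e^{c\sqrt{\log N}}\rfloor$ states in this way reaches a prescribed set of at most $\sqrt N$ labels with probability $O(1/n)$, whatever classical computation it uses.*

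**Proof.** Take $S=\{0,\dots,N-1\}$ and calculate in $\mathbb Z$. Let $A$ consist of the integers in $[-nN,nN]$ that are congruent to a target label or its negative. Then $|A|=O(n\sqrt N)$. Stop when a target is reached, and apply Theorem 4.1 with $\Lambda=0$. Randomized rules are covered by averaging. □

## 5 Including semidefinite bounds

In this section $M\ge3^n$, and $d$ is fixed. Implied constants may depend on $d$.

A branching tree is called a *certificate* if $\omega_d>0$ at all its leaves. The probability that $|a^Tz|\le1$ for some $z$ is at most $3\cdot2^n/M$. Outside this event the optimal value is positive, with or without the appended entry, and every run of Algorithm 1 yields a certificate.

For an integer $\Delta$, call $z$ *good* if $|a^Tz|\le\Delta$. It will be shown that there are many good vectors and that a typical leaf cannot hold many of them. The first lemma is a routine Fourier estimate, compare [16].

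**Lemma 5.1** *If $1.1^{-n}M\le\Delta\le M$, then with probability $1-e^{-\Omega(n)}$ at least $2^n\Delta/(20M\sqrt n)$ vectors are good.*

**Proof.** Let $\varphi(t):=\sin^2(\pi\Delta t)/(\Delta\sin^2\pi t)$ be the Fejér kernel, which has integral 1. The fraction of good vectors is at least

$$\mathbb E_z\max\{0,1-|a^Tz|/\Delta\}=\int_{-1/2}^{1/2}\varphi(t)\prod_i\cos(2\pi ta_i)\,dt.$$

For $|t|\le1/(4M)$ the integrand is nonnegative. For $|t|\le1/(2\pi M\sqrt n)$ the product is at least $\frac12$ and $\varphi(t)\ge4\Delta/\pi^2$. This range contributes at least $\Delta/(16M\sqrt n)$.

For $1/(4M)\le|t|\le\frac14$ one has $\mathbb E\cos(4\pi ta_i)\le1/(2M|\sin2\pi t|)\le\frac12$. Hence $\mathbb E|\cos(2\pi ta_i)|\le\sqrt3/2$. By Markov's inequality, this range contributes at most $0.9^n$ in absolute value, except with probability $e^{-\Omega(n)}$.

The range $|t|\ge\frac14$ contributes at most $1/\Delta$ in absolute value. Both error terms are $o(\Delta/(M\sqrt n))$. □

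The next lemma is a simple perturbation result in the tradition of Grigoriev's bound for equal weights [17]. It uses Gottlieb's theorem [18]: for $i\le j\le k-i$, the inclusion matrix of the $i$-subsets and the $j$-subsets of a $k$-set has rank $\binom ki$.

**Lemma 5.2** *Let $m:=2d$. There is $\eta\in(0,1)$ such that $\omega_d(b)=0$ for all $b\in[1-\eta,1+\eta]^{2m}$.*

**Proof.** Let $e$ be the all-one vector. Gottlieb's theorem, applied to leading terms, shows that multiplication by $e^Tw$ is injective on $\mathcal P_{2d-1}$. It also shows that the restrictions of $\mathcal P_d$ to the slice $e^Tw=0$ span a space of dimension at least $\binom{2m}d=\dim\mathcal P_d-\dim\mathcal P_{d-1}$. So the kernel of this restriction is exactly $(e^Tw)\mathcal P_{d-1}$.

Let $\mathcal Q$ be a complement of this kernel in $\mathcal P_d$, and let $\tilde E_e$ be the average over the slice. The form $\tilde E_e(q^2)$ is positive definite on $\mathcal Q$.

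By injectivity, the spaces $(b^Tw)\mathcal P_{2d-1}$ and $(b^Tw)\mathcal P_{d-1}$ depend continuously on $b$ near $e$. Hence there are functionals $\tilde E_b$ that vanish on $(b^Tw)\mathcal P_{2d-1}$, satisfy $\tilde E_b(1)=1$, and tend to $\tilde E_e$ as $b\to e$. For $b$ close to $e$, every $p\in\mathcal P_d$ can be written as $q+(b^Tw)u$ with $q\in\mathcal Q$ and $u\in\mathcal P_{d-1}$. Then $\tilde E_b(p^2)=\tilde E_b(q^2)\ge0$. Finally, $\tilde E_b((b^Tw)^2)=0$. □

Put $\eta':=\eta/(m+1)$, and fix

$$\Delta:=\lfloor Me^{-2C_0\log^2n}\rfloor,\qquad A:=\{x\in\mathbb Z\mid|x|\le\Delta/\eta'\}.$$

This set $A$ satisfies the hypothesis of Theorem 4.1.

**Lemma 5.3** *Let $b$ be a subproblem with $\omega_d(b)>0$ and with $k$ entries, of which $J$ lie in $A$. Then $b$ represents at most $2^{(k+J)/2+O(\log^2n)}$ good vectors.*

**Proof.** All entries have absolute value at most $nM$. Those outside $A$ therefore fall into $O(\log^2n)$ classes of the form $v<|b_i|\le(1+\eta')v$, with $v\ge\Delta/\eta'$.

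Suppose that $|b^Tw|\le\Delta$, and that some class contains $m$ positive and $m$ negative terms $w_ib_i$. Keep $m$ of the positive and $m-1$ of the negative terms, and merge all other entries according to $w$. The sum of the kept terms is within $m\eta'v$ of $v$, and $\Delta\le\eta'v$. So the merged entry has absolute value within $\eta v$ of $v$.

Up to signs and scaling, Lemma 5.2 applies to this descendant of $b$. Its bound is zero, which contradicts $\omega_d(b)>0$.

A class with $r$ entries thus admits at most $2\sum_{i<m}\binom ri=O(2^{r/2})$ sign patterns. Multiplying over the classes, and by $2^J$, gives the claim. □

**Proof of Theorem 2.1 b).** Let $\mathcal B$ be the set of those $a$ that satisfy the conclusion of Lemma 5.1 and have a certificate with fewer than $2^{n-C\log^2n}$ leaves. Assume that $\Pr(a\in\mathcal B)\ge1/n$.

Fix such a certificate for each $a\in\mathcal B$. Consider the sieve that follows this certificate to a leaf, and that stops at once if $a\notin\mathcal B$. If the leaf has length $k$, let the $k$ unused signs be the values of its variables $w$. This defines a uniform vector $z\in\{\pm1\}^n$.

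The event $\mathcal G:=\{a\in\mathcal B,\ z\text{ good}\}$ has probability at least $\Delta/(20Mn^{3/2})=e^{-O(\log^2n)}$. Theorem 4.1 gives $\mathbb E(J\mid\mathcal G)=O(\log^2n)$. So for some $a\in\mathcal B$, at least half of the good vectors lie in leaves with $J=O(\log^2n)$.

Let $k_1,\dots,k_\lambda$ be the lengths of all leaves for this $a$. They satisfy $\sum_i2^{k_i}=2^n$. Lemmas 5.1 and 5.3 and the Cauchy-Schwarz inequality give

$$2^{n-O(\log^2n)}\le\sum_i2^{k_i/2}\le(\lambda2^n)^{1/2}.$$

Thus $\lambda\ge2^{n-O(\log^2n)}$, with a constant that does not depend on $C$. For large $C$ this is a contradiction. Hence a certificate with fewer than $2^{n-C\log^2n}$ leaves exists with probability at most $2/n$.

Finally, let $a_{n+1}\in\{0,1\}$ be appended. Imposing $z_{n+1}=z_1$ throughout a certificate gives a certificate for $(a_1+a_{n+1},a_2,\dots,a_n)$ without increasing the number of leaves. The map from $a$ to this vector is at most two-to-one, and its value lies in $\{1,\dots,M\}^n$ whenever $a_1<M$. So the exceptional probability is at most $4/n+1/M$. □

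## 6 Final remark

The saving in Theorem 2.1 is due to the edges. If only single variables are fixed, a list has at most one entry that is not an original weight. Take $d=1$ and $\Delta=\lfloor M/n^2\rfloor$. With probability at least $1-1/n$ all weights exceed $\Delta$, and then a leaf with positive bound holds at most four good vectors. By Lemma 5.1, $\Omega(2^nn^{-5/2})$ leaves are then needed with high probability.

The constants $c$ and $C$ are far apart. Levels $d$ that grow with $n$, dominance tests and Gomory cuts are not covered. Theorem 4.1 relies on the randomness of the signs, so it does not limit heuristics that choose them. Likewise, Corollary 4.6 concerns pairwise combination only. It does not apply to collimation sieves or to general measurements, for which $O(\log N)$ states suffice [19].
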